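# The Reach of Repulsion: Sharp Displacement Laws for Tapered Negative Off-Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Reused negative samples push a policy away from the solution selected by its positive samples. Huo et al. (2026) proved that Dynamic Remoteness-Aware Policy Optimization (DRPO) ultimately confines a Gaussian policy to a radius linear in the negative-to-positive mass ratio $\rho$. We show that the sharp law is a cube root. From standardized distance $r_0$, the policy never leaves radius $r_0+(6J\rho)^{1/3}$, where $J$ is the second moment of the taper. The bound holds in every dimension and for arbitrarily placed negative samples, and both its exponent and its constant are optimal. We also determine the worst-case displacement of every monotone taper up to universal constants. For DRPO, the cube-root law survives step sizes up to $\rho^{-2/3}$, a threshold that is sharp up to a logarithm. Finally, we strengthen boundedness to convergence in regular exponential families. This covers learned Gaussian covariance, provided the taper retains the likelihood's normalization term.

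## 1 Introduction

An off-policy learner can keep training on a failure long after it has stopped producing it. Each reuse lowers the probability of the failed action, and when negative feedback outweighs positive feedback, the untapered update has no stable equilibrium (Huo et al., 2026, Theorem 4.3). A taper prevents this divergence by discounting negative samples that have become unlikely. It leaves a quantitative question: how far can a given mass of tapered negative feedback move the policy?

The available answer is the DRPO boundedness theorem (Huo et al., 2026, Theorem 5.3). For a fixed-covariance Gaussian policy with finitely many negative atoms, in continuous time, it provides an equilibrium and an ultimate radius proportional to $\rho$. That radius balances positive attraction against the largest force the negative data exert at a single point.

Our starting point is that a policy must cross every smaller radius before it reaches a large one. A tapered sample acts only on radii near its own, so the negative mass has to be distributed along the whole route. Reaching radius $R$ requires repulsive potential of order $R^2$ on a range of radii of length comparable to $R$. The necessary mass is therefore of order $R^3$.

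We make three contributions: **(1)** we replace the linear radius by an all-time cube-root bound with the optimal constant; **(2)** we characterize the worst-case displacement of every monotone taper, which shows that DRPO has the best possible order; and **(3)** we extend the closed-loop theory to finite steps, shared parameters and exponential families, where we prove convergence to a single equilibrium.

## 2 Related Work

**Stability of signed off-policy updates.** Hämäläinen et al. (2018) observed that repeated negative-advantage steps make Gaussian policies diverge. Arnal et al. (2025) characterized the limits of untapered tabular softmax updates. Le Roux et al. (2025) showed that their tapered update, TOPR, is the gradient of an objective that is bounded above. Our potential is their construction applied to a general taper. Its boundedness alone yields a radius of order $\rho^{1/2}$ (Proposition 5.2). The closest work is Huo et al. (2026), whose model we adopt. Later analyses treat consistency and regret (Cao et al., 2026) and convergence under periodic data refresh with nonnegative mean rewards (Wang et al., 2026). We know of no earlier sharp displacement bound for tapered updates.

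**Analytical tools.** Expressing a radially weighted update as the gradient of a kernel sum is familiar from mean shift (Cheng, 1995), whose convergence has been proved using the Łojasiewicz inequality (Yamasaki and Tanaka, 2023). Our convergence proof uses that inequality in the form given by Bolte et al. (2007). Replacing a point by its distance from the origin is the circular-projection device of potential theory (see Garnett and Marshall, 2005). Our finite-step proof controls curvature only near the iterates, as in generalized-smoothness analysis (Li et al., 2023), but it must also allow steps that increase the objective.

## 3 Problem Setup

### 3.1 Tapered Actor Updates

Fix a context, a historical action distribution $\nu$, and frozen advantages $\widehat A=\widehat A^+-\widehat A^-$. The *remoteness* of an action is $D_\theta(a)=-\log\pi_\theta(a)$. A *taper* is a continuous nonincreasing function $\omega:\mathbb R\to[0,1]$. It defines the actor field

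$$
\mathbf F(\theta)=\mathbb E_\nu\Big[\big(\widehat A^+-\omega(D_\theta(a))\widehat A^-\big)\nabla_\theta\log\pi_\theta(a)\Big]. \tag{1}
$$

DRPO uses $\omega(D)=e^{-\beta[D-\tau]_+}$ with $\beta>0$. Let $p=\mathbb E_\nu\widehat A^+\in(0,\infty)$. The *negative measure* $d\xi=p^{-1}\widehat A^-d\nu$ has mass $\rho\in(0,\infty)$. We assume that the policy's sufficient statistic is integrable against $|\widehat A|\,d\nu$. A *trajectory* is a solution of $\dot\theta=\mathbf F(\theta)$.

### 3.2 Standardized Gaussian Coordinates

Let $\pi_\mu=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ with $\Sigma\succ0$ fixed. Write $m_+=\mathbb E_\nu[\widehat A^+a]/p$ for the positive-only target. Set $x=\Sigma^{-1/2}(\mu-m_+)$, and apply the same map to actions and to $\xi$. With $C_\Sigma=\frac12\log\det(2\pi\Sigma)$, define

$$
w(u)=\omega(C_\Sigma+u^2/2),\qquad f(u)=uw(u),\qquad J(M)=\int_0^Mu^2w(u)\,du .
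$$

Thus $f(u)$ is the force of a unit negative mass at standardized distance $u$. We assume $w(0)>0$ and write $J=J(\infty)$ and $G=\sup f$. The flow becomes

$$
\dot x=-p\Sigma^{-1}\nabla E(x),\qquad E(x)=\tfrac12|x|^2+U(x),\qquad U(x)=\int\!\!\int_{|x-a|}^{|a|}f(u)\,du\,d\xi(a). \tag{2}
$$

In particular, $E$ is nonincreasing along trajectories. When $J<\infty$, we add a constant to $U$ so that

$$
U(x)=\int K(|x-a|)\,d\xi(a)\ge0,\qquad K(u)=\int_u^\infty f,\qquad \int_0^\infty K=J. \tag{3}
$$

The *reach* $\mathcal R(\rho)$ is the supremum of $|x(t)|$ over all times, all negative measures of mass $\rho$, and all trajectories with $x(0)=0$. For a given profile $w$, our estimates do not depend on $d$ or $\Sigma$.

## 4 Displacement under Tapered Reuse

We first compute the mass needed to move a policy between two radii. We then rank all tapers by their reach.

### 4.1 The Cube-Root Law

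**Theorem 4.1 (Sharp Gaussian confinement).** *Assume $J<\infty$.*

***Upper bound.*** *If a trajectory starts at radius $r_0$ and reaches radius $R>r_0$, then*

$$
(R-r_0)^2(2R+r_0)\le12J\rho. \tag{4}
$$

*Consequently, every trajectory satisfies*

$$
\sup_{t\ge0}|x(t)|\le|x(0)|+(6J\rho)^{1/3}. \tag{5}
$$

*The same bounds hold for every continuous path along which $E$ is nonincreasing.*

***Matching lower bound.*** *For each $\varepsilon>0$ there is $\ell_0=\ell_0(w,\varepsilon)$ with the following property. Suppose $r_0\ge0$, $R-r_0\ge\ell_0$, and*

$$
12J\rho\ge(1+\varepsilon)(R-r_0)^2(2R+r_0).
$$

*Then, for every $d$ and $\Sigma$, some finitely supported negative measure of mass $\rho$ has a trajectory with $|x(0)|=r_0$ and $|x(t)|>R$ for all large $t$. In particular,*

$$
\mathcal R(\rho)=(1-o(1))(6J\rho)^{1/3}\qquad(\rho\to\infty).
$$

(Proof: Appendix A.2.) The upper bound also allows atom-specific tapers, with $J\rho$ replaced by $\sum_i\rho_iJ_i$ for atoms of mass $\rho_i$. It therefore covers the full setting of the DRPO boundedness theorem. For DRPO with near-field radius $b=\sqrt{2(\tau-C_\Sigma)}\ge0$, integration by parts gives

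$$
J\le \frac{b^3}{3}+\frac b\beta+\sqrt{\frac\pi2}\,\beta^{-3/2}.
$$

**Role of the initialization.** Any sublinear bound that is uniform over the data must depend on the starting point. If $f(u_*)=G$ and $e$ is a unit vector, one atom at $(\rho G-u_*)e$ makes $\rho Ge$ an equilibrium. For isotropic $\Sigma$, this equilibrium lies exactly at the radius of Huo et al. However, (4) shows that a trajectory can approach it only by starting within $\sqrt{6J/G}$ of that radius, however large $\rho$ is.

### 4.2 A Reach Hierarchy for All Tapers

The reciprocal tapers studied by Huo et al. have $J=\infty$. To include them, define

$$
\bar f(u)=\sup_{v\ge u}f(v),\qquad \Gamma(R)=\int_0^Ru\bar f(u)\,du .
$$

If $G<\infty$, then $\Gamma(R)/R^2=\int_0^1t\bar f(tR)\,dt$ is continuous, positive and nonincreasing. Hence the equation

$$
\Lambda^3=\rho\,\Gamma(\Lambda)
$$

has a unique positive root $\Lambda(\rho)$.

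**Theorem 4.2 (Reach of an arbitrary taper).** *If $G=\infty$, then $\mathcal R(\rho)=\infty$ for every $\rho>0$. If $G<\infty$, then for every $\rho>0$,*

$$
\tfrac16\Lambda(\rho)\le\mathcal R(\rho)\le24\Lambda(\rho),
$$

*and every trajectory satisfies $\sup_t|x(t)|\le|x(0)|+24\Lambda(\rho)$.*

(Proof: Appendix A.3.) Evaluating $\Gamma$ gives the following orders as $\rho\to\infty$.

| Tail of $w(u)$ | Example | Order of $\mathcal R(\rho)$ |
|---|---|---|
| $u^{-\gamma}$, $0\le\gamma<1$ | Global scaling | $\infty$ |
| $u^{-1}$ | Reciprocal-linear | $\rho$ |
| $u^{-\gamma}$, $1<\gamma<3$ | Reciprocal-quadratic ($\gamma=2$) | $\rho^{1/\gamma}$ |
| $u^{-3}$ | Reciprocal-cubic | $(\rho\log\rho)^{1/3}$ |
| Any tail with $J<\infty$ | DRPO | $\rho^{1/3}$ |

As $\rho\to\infty$, we have $\Lambda\to\infty$ and $\Lambda^3/\rho=\Gamma(\Lambda)\ge J(\Lambda)\to J$. Thus no nonzero taper has reach $o(\rho^{1/3})$, and the optimal order is attained exactly when $J<\infty$. The critical tail for displacement is $u^{-3}$. It is one power steeper than the critical tail $u^{-2}$ that Huo et al. found for single-sample loop gain.

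## 5 Closed-Loop Guarantees beyond the Gaussian Flow

We now relax continuous time, the single context, and the policy family, one at a time.

### 5.1 Finite Step Sizes

The update $\mu_{k+1}=\mu_k+\eta\mathbf F(\mu_k)$ takes the form

$$
x_{k+1}=x_k-P\nabla E(x_k),\qquad P=\eta p\Sigma^{-1},\qquad h=\|P\|.
$$

The curvature of $E$ can be of order $\rho$, so the usual descent lemma requires $h=O(1/\rho)$. The cube-root law holds for much larger steps.

**Theorem 5.1 (Finite-step confinement).** *For the DRPO taper there is a constant $C$, depending only on $\beta$ and $\tau-C_\Sigma$, such that for every negative measure and every $0<h\le\frac12$,*

$$
\sup_k|x_k|\le|x_0|+(6J\rho)^{1/3}+C\,h\rho\log(2+h\rho).
$$

*Conversely, from $x_0=0$, the worst case of $\sup_k|x_k|$ over finitely supported negative measures of mass $\rho$ is at least*

$$
\max\big\{(1-o(1))(6J\rho)^{1/3},\ Gh\rho\big\},
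$$

*where $o(1)\to0$ as $\rho\to\infty$, uniformly in $h$.*

(Proof: Appendix A.4.) The sharp constant persists when $h=o(\rho^{-2/3}/\log\rho)$. The cube-root order fails when $h\rho^{2/3}\to\infty$.

### 5.2 Parameters Shared across Contexts

Consider finitely many contexts $s$ whose standardized means $x_s(\theta)$ are $C^1$ functions of a common parameter. Let context $s$ carry a fraction $p_s>0$ of the positive mass, and let $\rho$ be the overall mass ratio.

**Proposition 5.2 (Square-root law under sharing).** *If $J<\infty$, every trajectory satisfies*

$$
\sum_sp_s|x_s(\theta(t))|^2\le\sum_sp_s|x_s(\theta(0))|^2+2K(0)\rho .
$$

*For each $\rho\ge1$, there is a linear model with two contexts in which the left side starts at zero and eventually exceeds $c\rho$. The constant $c>0$ depends only on $w$.*

(Proof: Appendix A.5.) Sharing raises the worst-case exponent to $1/2$, because a context can move the parameters a long way while staying close to its own negative samples.

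### 5.3 Convergence in Exponential Families

Let $\pi_\theta(a)=\pi^{\mathrm{base}}(a)e^{\theta^\top T(a)-\psi(\theta)}$ be a regular minimal exponential family, with $\pi^{\mathrm{base}}>0$. Write $\mathcal H$ for its natural parameter space and $\mathcal M=\nabla\psi(\mathcal H)$ for its mean space. Define

$$
m_+=\frac{\mathbb E_\nu[\widehat A^+T]}p,\qquad m_-=\frac1\rho\int T\,d\xi,\qquad \alpha=\lim_{D\to\infty}\omega(D).
$$

**Theorem 5.3 (Global boundedness and convergence).** *Suppose that $\alpha\rho<1$ and*

$$
m_\alpha:=\frac{m_+-\alpha\rho\,m_-}{1-\alpha\rho}\in\mathcal M .
$$

*Then every trajectory exists for all $t\ge0$, stays in a compact subset of $\mathcal H$, and approaches the set of equilibria.*

*For DRPO the hypothesis is just $m_+\in\mathcal M$, whatever the value of $\rho$. If in addition $\xi$ is finitely supported, every DRPO trajectory has finite length and converges to a single equilibrium.*

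*These conclusions also hold when (1) is run in any coordinates related to $\theta$ by a real-analytic diffeomorphism.*

(Proof: Appendix A.6.) For fixed-covariance Gaussians, $m_+\in\mathcal M$ is automatic, so the existence statement of Huo et al. becomes convergence of every trajectory. The condition also holds for learned covariance when the positive samples have nonsingular covariance, and for categorical policies when every action has positive mass. Taking $\omega\equiv1$ gives a global form of their positive-dominant regime.

When covariance is learned, the likelihood contains a varying log-determinant. The continuous-control protocol of Huo et al. omits this term and tapers by standardized distance alone. That choice forfeits the guarantee.

**Proposition 5.4 (Variance escape under distance-only tapering).** *Train a diagonal Gaussian in the coordinates $(\mu,\log\sigma)$. Weight each of finitely many negative atoms by $w(u)$, where $u$ is its current standardized distance and $w$ is a fixed continuous profile. If $\rho w(0)>1$, there is a nonempty open set of initializations from which every $\sigma_j$ diverges exponentially.*

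(Proof: Appendix A.7.) This statement concerns the fixed-context flow. It does not assert that the escape occurs in their experiments.

## 6 Conclusion

Tapered repulsion needs negative mass at every radius it carries a policy through. Accounting for this mass gives the exact asymptotic reach $(6J\rho)^{1/3}$, a classification of all monotone tapers, and the step-size scale at which the law fails. Likelihood-based tapering also gives convergence in exponential families.

Several limits remain. The results assume frozen data and exact gradients, and they bound displacement rather than reward. The extremal trajectories of Section 4 lie on an invariant line, and we do not claim that their limits are stable when $d\ge2$. We also leave open whether the logarithm in Theorem 5.1 is necessary.

## References

- Arnal, C., Narozniak, G., Cabannes, V., Tang, Y., Kempe, J., and Munos, R. Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. arXiv:2506.20520, 2025.
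- Bolte, J., Daniilidis, A., and Lewis, A. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17(4):1205–1223, 2007.
- Brown, L. D. *Fundamentals of Statistical Exponential Families.* IMS, 1986.
- Cao, H., Yuan, Y., and Xie, T. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.
- Cheng, Y. Mean shift, mode seeking, and clustering. *IEEE Trans. Pattern Anal. Mach. Intell.* 17(8):790–799, 1995.
- Garnett, J. B. and Marshall, D. E. *Harmonic Measure.* Cambridge University Press, 2005.
- Hämäläinen, P., Babadi, A., Ma, X., and Lehtinen, J. PPO-CMA: Proximal policy optimization with covariance matrix adaptation. arXiv:1810.02541, 2018.
- Huo, Y., Wang, C., Huang, Y., Zhang, J., and Jiang, J. Breaking the curse of repulsion: Remoteness-aware control of negative off-policy updates. arXiv:2602.10430, 2026.
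- Le Roux, N., Bellemare, M. G., et al. Tapered off-policy REINFORCE: Stable and efficient reinforcement learning for LLMs. arXiv:2503.14286, 2025.
- Li, H., Qian, J., Tian, Y., Rakhlin, A., and Jadbabaie, A. Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264, 2023.
- Wang, Z., Chen, Y., Li, Y., and Ding, B. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
- Yamasaki, R. and Tanaka, T. Convergence analysis of mean shift. arXiv:2305.08463, 2023.

## Appendix A. Proofs

**Proof map.** Section A.1 gives one lemma for the upper bounds and one for the lower bounds. Sections A.2 and A.3 apply them to the continuous flow, and Section A.4 treats finite steps. Sections A.5–A.7 cover shared parameters, exponential families and variance escape.

### A.1 Radial Crossings and One-Dimensional Constructions

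**Lemma A.1 (Radial crossing).** *Let $x:[0,t_1]\to\mathbb R^d$ be continuous, with $E\circ x$ nonincreasing and $|x(0)|=r_0<R=|x(t_1)|$. For every $r\in[r_0,R]$ there is a point $x_r$ of norm $r$ such that*

$$
\tfrac12(R^2-r^2)\le U(x_r)-U(x(t_1)).
$$

*Proof.* The path passes through a point $x_r$ of norm $r$, and $E(x(t_1))\le E(x_r)$. ∎

We combine this lemma with $|x_r-a|\ge\big|r-|a|\big|$ and the identity

$$
\int_{r_0}^R\tfrac12(R^2-r^2)\,dr=\tfrac16(R-r_0)^2(2R+r_0). \tag{6}
$$

For a measure $\zeta$ on $\mathbb R$, let $N(y)=\int w(|y-a|)(y-a)\,d\zeta(a)$ be its force at $y$. If $\zeta$ has density $g$, then

$$
N(y)=\int_0^\infty f(u)\,[g(y-u)-g(y+u)]\,du. \tag{7}
$$

**Lemma A.2 (Realization by finitely many atoms).** *Let $0\le r_0<R$. Suppose $\zeta$ has compact support and mass at most $\rho$, and $N(y)>y$ on $[r_0,R]$. Then, for every $d$ and $\Sigma$, there are a finitely supported $\xi$ of mass $\rho$ and a starting point of norm $r_0$ such that $|x(t)|>R$ for all large $t$. From the same point, the discrete update with any $\eta>0$ has $|x_k|>R$ for some $k$.*

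*Proof.* Scale $\zeta$ up to mass $\rho$, which preserves $N(y)>y\ge0$. Partition its support into short intervals and move the mass of each to a single point. By uniform continuity of the integrand on compact sets, a fine enough partition keeps $N(y)-y\ge c>0$ on $[r_0,R]$.

Place these atoms on the line spanned by a unit eigenvector $e$ of $\Sigma$, and start at $r_0e$. The component of $x$ orthogonal to $e$ solves a homogeneous linear equation with zero initial value, so it stays zero. The component $y$ along $e$ has velocity, or increment, equal to a fixed positive multiple of $N(y)-y$. It therefore passes $R$ in finite time. In continuous time it cannot return, because its velocity at $R$ is positive. ∎

### A.2 Proof of Theorem 4.1

**Upper bound.** Define

$$
V(r)=\int K\big(\big|r-|a|\big|\big)\,d\xi(a).
$$

Since $K$ is nonincreasing, (3) and Tonelli's theorem give

$$
0\le U(x)\le V(|x|),\qquad \int_{\mathbb R}V(r)\,dr=2J\rho. \tag{8}
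$$

By Lemma A.1, $V(r)\ge\frac12(R^2-r^2)$ on $[r_0,R]$. Integrating and using (6) proves (4). Since $2R+r_0\ge2(R-r_0)$, (5) follows. For atom-specific tapers, use the kernel $K_i$ for atom $i$. The integral in (8) then equals $2\sum_i\rho_iJ_i$.

**Lower bound.** Fix $\delta\in(0,1]$. Put $\ell=R-r_0$, $M=\delta\ell$ and $c=1/(2J(M))$. Define

$$
g(a)=c\int_a^{R+M}(s+2\delta R)\,ds\quad\text{for }a\in[r_0-M,R+M],
$$

and $g=0$ elsewhere. The interval has length at most $3\ell$, and the integrand lies in $(0,4R]$. Hence $0\le g\le12c\ell R$.

Let $y\in[r_0,R]$. For $u\le M$ we have $g(y-u)-g(y+u)=2cu(y+2\delta R)$, so this range contributes exactly $y+2\delta R$ to (7). Since $K(M)\le(J-J(M))/M$, the range $u>M$ contributes at least

$$
-12c\ell R\,K(M)\ge-\frac{6R\,(J-J(M))}{\delta J(M)} .
$$

The right side is at least $-\delta R$ once $\ell$ exceeds a threshold depending only on $w$ and $\delta$. Then $N(y)\ge y+\delta R$ on $[r_0,R]$.

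The mass of $g$ is

$$
\begin{aligned}
c\int_{r_0-M}^{R+M}(s-r_0+M)(s+2\delta R)\,ds
&=\frac c6(\ell+2M)^2(2R+r_0+M+6\delta R)\\
&\le(1+2\delta)^2(1+4\delta)\,\frac{\ell^2(2R+r_0)}{12J(M)} .
\end{aligned}
$$

Choose $\delta$ small and then $\ell_0$ large, so that also $(1+2\delta)^2(1+4\delta)J/J(\delta\ell_0)\le1+\varepsilon$. The mass is then at most $\rho$, and Lemma A.2 applies. Taking $r_0=0$ and letting $\varepsilon\to0$ gives the asymptotic formula for $\mathcal R$. ∎

### A.3 Proof of Theorem 4.2

**Upper bound.** Assume $G<\infty$, use the notation of Lemma A.1, and put $\ell=R-r_0$. Since $|x(t_1)-a|\le|x_r-a|+2R$, the definition (2) gives

$$
\tfrac12(R^2-r^2)\le\int\!\!\int_{|x_r-a|}^{|x(t_1)-a|}f(u)\,du\,d\xi(a)\le\int\!\!\int_0^{2R}\bar f\big(\big|r-|a|\big|+v\big)\,dv\,d\xi(a).
$$

For nonincreasing $\varphi\ge0$, the integral of $r\mapsto\varphi(|r-|a||)$ over an interval of length $\ell$ is at most $2\int_0^{\ell/2}\varphi$. Integrating over $r\in[r_0,R]$, and using (6) and the monotonicity of $\bar f$, we obtain

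$$
\frac{\ell^2R}{3}\le2\rho\int_0^{\ell/2}\!\!\int_0^{2R}\bar f(s+v)\,dv\,ds\le\frac{8\rho R}{\ell}\int_0^{\ell/2}\!\!\int_0^{\ell/2}\bar f(s+v)\,dv\,ds\le\frac{8\rho R}{\ell}\,\Gamma(\ell).
$$

Thus either $\ell\le\Lambda$, or

$$
\ell\le24\rho\,\Gamma(\ell)/\ell^2\le24\rho\,\Gamma(\Lambda)/\Lambda^2=24\Lambda .
$$

**Two constructions.** Let $M>0$. Each of the following conditions gives $N(y)>y$ on $[0,M/2]$, and hence $\mathcal R(\rho)\ge M/2$ by Lemma A.2.

*(i) $\rho\bar f(M)>M$.* Choose $v\ge M$ with $\rho f(v)>M$, and put all the mass at $M/2-v$. Every $y\in[0,M/2]$ lies at a distance $u\in[v/2,v]$ to the right of this atom. Since $w$ is nonincreasing,

$$
N(y)=\rho f(u)\ge\rho f(v)/2>M/2\ge y .
$$

If $G=\infty$, this condition holds for every $M$, so $\mathcal R(\rho)=\infty$.

*(ii) $\rho J(M)>4M^3/3$.* Take the density

$$
g(a)=\frac{3\rho}{32M^3}\big[4M^2-(a+M/2)^2\big]_+,
$$

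which has mass $\rho$. For $y\in[0,M/2]$, put $z=y+M/2\in[M/2,M]$. The difference $g(y-u)-g(y+u)$ is nonnegative for all $u\ge0$, and it equals $3\rho zu/(8M^3)$ for $u\le M$. By (7),

$$
N(y)\ge\frac{3\rho zJ(M)}{8M^3}>\frac z2\ge y .
$$

**One of the conditions holds.** Assume $G<\infty$ and take $M=\Lambda/3$. Monotonicity of $\Gamma(R)/R^2$ gives $\rho\Gamma(M)\ge\Lambda M^2=3M^3$. For $u\le v\le M$,

$$
f(v)=uw(v)+(v-u)w(v)\le uw(u)+\int_u^Mw .
$$

Hence $\bar f(u)\le\bar f(M)+uw(u)+\int_u^Mw$ for $u\le M$. Multiplying by $u$ and integrating yields

$$
\Gamma(M)\le\tfrac12M^2\bar f(M)+\tfrac32J(M).
$$

If both (i) and (ii) failed, we would have $\rho\Gamma(M)\le\frac52M^3$, a contradiction. Therefore $\mathcal R(\rho)\ge\Lambda/6$. ∎

### A.4 Proof of Theorem 5.1

We recover the inequality $V(r)\ge\frac12(R^2-r^2)$ outside a small set of radii. Write $\tilde\tau=\tau-C_\Sigma$, so that $w(u)=e^{-\beta[u^2/2-\tilde\tau]_+}$.

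**Step 1: Curvature is small where the repulsive potential is small.** Define

$$
H(x)=\int\big(1+\beta|x-a|^2\big)w(|x-a|)\,d\xi(a).
$$

The profile $w$ is Lipschitz, with $|w'(u)|\le\beta uw(u)$ almost everywhere. Hence the Lipschitz constant of $\nabla U$ on a segment is at most the maximum of $H$ on that segment.

For $v\ge u$ we have $w(v)\ge w(u)e^{-\beta(v^2-u^2)/2}$, which gives $w\le\beta K$. By Cauchy–Schwarz,

$$
|\nabla U(x)|^2\le\int w(|x-a|)\,d\xi\cdot\int|x-a|^2w(|x-a|)\,d\xi\le U(x)H(x).
$$

Set

$$
L=4\log\big(2+128e^{\beta\tilde\tau}h\rho\big),\qquad Q=\frac1{64\beta(1+L)h}.
$$

If $\beta u^2\ge L$, the inequality $1+t\le4e^{t/4}$ gives

$$
(1+\beta u^2)w(u)\le4e^{\beta\tilde\tau}e^{-\beta u^2/4}\le\frac1{32h\rho}.
$$

Splitting the integral at $\beta|x-a|^2=L$ shows that $H\le(1+L)\beta U+1/(32h)$. Therefore

$$
H\le\frac1{16h}\quad\text{and}\quad h|\nabla U|^2\le\frac Q8\qquad\text{on }\{U\le2Q\}. \tag{9}
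$$

**Step 2: A criterion for descent.** Let $g=\nabla E(x)$ and $x'=x-Pg$. We claim that if

$$
U(x)\le Q\qquad\text{and}\qquad|x|^2-|x'|^2\le2Q, \tag{10}
$$

then $E$ is nonincreasing along the segment from $x$ to $x'$.

Write $\|v\|_P^2=v^\top Pv$, so that $|Pg|^2\le h\|g\|_P^2$. Using $x=g-\nabla U(x)$, Young's inequality, $h\le\frac12$ and (9),

$$
\begin{aligned}
|x|^2-|x'|^2&=2\|g\|_P^2-2\nabla U(x)^\top Pg-|Pg|^2\\
&\ge\big(\tfrac32-h\big)\|g\|_P^2-2\|\nabla U(x)\|_P^2\ \ge\ \|g\|_P^2-\tfrac Q4 .
\end{aligned}
$$

Thus $\|g\|_P^2\le3Q$, and the segment has length at most $\sqrt{3hQ}$.

By (9), $U$ can increase by at most $\sqrt{Q/(8h)}\sqrt{3hQ}<Q$ on any initial piece of the segment contained in $\{U\le2Q\}$. So $U$ never reaches $2Q$ on the segment. There, $\nabla E$ has Lipschitz constant at most $1+1/(16h)\le1/h$. For $s\in[0,1]$, it follows that

$$
\frac d{ds}E(x-sPg)\le-\|g\|_P^2+\frac sh|Pg|^2\le0,
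$$

which proves the claim.

**Step 3: Exceptional radii.** Let $W(r)=\int\bar f(|r-|a||)\,d\xi(a)$, so that $|\nabla U(x)|\le W(|x|)$. Since $\|\mathrm{Id}-P\|\le1$,

$$
|x_{k+1}|\le|x_k|+hW(|x_k|). \tag{11}
$$

For integers $j\ge0$, let $V_j$ and $W_j$ be the suprema of $V$ and $W$ on $[j,j+1]$. For any nonincreasing $\varphi\ge0$ and any real $b$,

$$
\sum_j\sup_{r\in[j,j+1]}\varphi(|r-b|)\le3\varphi(0)+2\int_0^\infty\varphi .
$$

Both $K$ and $\bar f$ are bounded and integrable. Hence $\sum_jV_j$ and $\sum_jW_j$ are at most $C_1\rho$, with $C_1=C_1(\beta,\tilde\tau)$. Define

$$
\mathcal B=\bigcup_{j:\,V_j>Q}[\,j,\ j+1+hW_j\,].
$$

At most $C_1\rho/Q$ indices occur in this union, so its Lebesgue measure satisfies

$$
|\mathcal B|\le C_1\rho/Q+C_1h\rho\le C\,h\rho\log(2+h\rho). \tag{12}
$$

**Step 4: Descent after the last crossing.** Put $r_0=|x_0|$ and suppose $R=|x_n|>r_0$. Fix $r\in(r_0,R)\setminus\mathcal B$. By the definition of $\mathcal B$, we have $V(r)\le Q$. Let $k<n$ be the last index before $n$ with $|x_k|\le r$.

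If $U(x_k)>Q$, then $j=\lfloor|x_k|\rfloor$ has $V_j>Q$ by (8). Then (11) gives $j\le r<|x_{k+1}|\le j+1+hW_j$, which contradicts $r\notin\mathcal B$. Hence $U(x_k)\le Q$. Since also $|x_{k+1}|>|x_k|$, condition (10) holds at step $k$. That step's segment meets the sphere of radius $r$, so Step 2 and (8) give

$$
E(x_i)\le\tfrac12r^2+V(r) \tag{13}
$$

for $i=k+1$.

Now suppose (13) holds for some $i$ with $k<i<n$. Both $|x_i|$ and $|x_{i+1}|$ exceed $r$, and $U\ge0$. Therefore

$$
U(x_i)\le Q,\qquad |x_i|^2\le r^2+2Q\le|x_{i+1}|^2+2Q .
$$

Step 2 applies again and gives (13) for $i+1$. By induction, (13) holds at $i=n$, so $V(r)\ge\frac12(R^2-r^2)$.

**Step 5: Integration.** Let $\ell=R-r_0-|\mathcal B|$. If $\ell>0$, the set $(r_0,R)\setminus\mathcal B$ has measure at least $\ell$. Since $R^2-r^2$ decreases in $r$, (8) and (6) give

$$
2J\rho\ge\int_{R-\ell}^R\tfrac12(R^2-r^2)\,dr=\tfrac16\ell^2(3R-\ell)\ge\tfrac13\ell^3 .
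$$

So $\ell\le(6J\rho)^{1/3}$ in all cases. Together with (12), this proves the upper bound.

**Lower bounds.** The construction of Section A.2 and the discrete part of Lemma A.2 give the cube-root term for every step size. For the other term, take a unit vector $e$ with $Pe=he$ and a maximizer $u_*$ of $f$. One atom of mass $\rho$ at $-u_*e$ sends $x_0=0$ to $x_1=Gh\rho\,e$. ∎

### A.5 Proof of Proposition 5.2

Let $U_s$ be the potential (3) of the negative measure at context $s$, normalized by the total positive mass $p$. By the chain rule,

$$
\mathbf F=-p\nabla_\theta\sum_s\big[\tfrac12p_s|x_s|^2+U_s(x_s)\big].
$$

The sum is nonincreasing along trajectories, and $0\le\sum_sU_s\le K(0)\rho$. This gives the upper bound.

For the example, take $d=1$, $\Sigma=1$, $p_1=p_2=\frac12$, $x_1=\theta$ and $x_2=\rho^{-1/2}\theta$. Choose $b>0$ with $f(b)>0$, and place all negative mass at the action $-b$ in context 2. For $y=x_2\ge0$ and $\rho\ge1$,

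$$
\dot y/p=f(b+y)-\tfrac12(1+\rho^{-1})y\ge f(b+y)-y .
$$

The right side is positive on an interval $[0,y_*]$, with $y_*>0$ independent of $\rho$. Starting from $\theta=0$, we eventually have $y>y_*$, and then $p_1|x_1|^2>y_*^2\rho/2$. ∎

### A.6 Proof of Theorem 5.3

We use standard properties of regular minimal families (Brown, 1986). The set $\mathcal H$ is open and convex. The function $\psi$ is real-analytic and strictly convex on $\mathcal H$, and it is lower semicontinuous when extended by $+\infty$ outside $\mathcal H$.

**Potential.** Choose $\theta_*$ with $\nabla\psi(\theta_*)=m_\alpha$. Put $\omega_0=\omega-\alpha\ge0$ and

$$
B(\theta)=\psi(\theta)-\psi(\theta_*)-m_\alpha^\top(\theta-\theta_*).
$$

Since $\nabla D_\theta(a)=\nabla\psi(\theta)-T(a)$, equation (1) reads $\mathbf F=-p\nabla\mathcal E$, where

$$
\mathcal E(\theta)=(1-\alpha\rho)B(\theta)-\int\!\!\int_{D_{\theta_*}(a)}^{D_\theta(a)}\omega_0(v)\,dv\,d\xi(a).
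$$

By dominated convergence, $\mathcal E$ is $C^1$ on $\mathcal H$.

**Compact sublevel sets.** The function $B$ is convex and nonnegative, vanishes at $\theta_*$, and has a positive minimum on a small sphere around $\theta_*$. Hence $|\theta-\theta_*|\le c(1+B(\theta))$ for some $c$. By lower semicontinuity, the sublevel sets of $B$ are compact subsets of $\mathcal H$. Moreover,

$$
D_\theta(a)-D_{\theta_*}(a)=B+(\theta-\theta_*)^\top(m_\alpha-T(a))\le(1+B)\,c_a,
$$

where $c_a=1+c|m_\alpha-T(a)|$ is $\xi$-integrable. Therefore

$$
\mathcal E\ge(1-\alpha\rho)B-(1+B)\int\!\!\int_0^{c_a}\omega_0\big(D_{\theta_*}(a)+(1+B)s\big)\,ds\,d\xi(a).
$$

The double integral depends on $\theta$ only through $B$. It tends to zero as $B\to\infty$, by dominated convergence. Thus $\mathcal E$ also has compact sublevel sets in $\mathcal H$.

Every trajectory stays in such a set, so it exists for all time and $\int_0^\infty|\nabla\mathcal E(\theta(t))|^2dt<\infty$. The integrand is uniformly continuous in $t$, so it tends to zero. Every accumulation point is therefore an equilibrium.

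**Convergence.** We use the following case of Bolte et al. (2007, Theorem 3.1). Suppose a function $\mathcal E$ is continuous and subanalytic on a closed ball, is $C^1$ in its interior, and has an interior critical point $\bar\theta$. Then there are $\vartheta\in(0,1)$ and $C>0$ such that

$$
|\mathcal E(\theta)-\mathcal E(\bar\theta)|^{\vartheta}\le C|\nabla\mathcal E(\theta)|
$$

in a neighborhood of $\bar\theta$.

For DRPO with finitely many atoms $a_i$, partition $\mathcal H$ according to the signs of the analytic functions $D_\theta(a_i)-\tau$. On each piece, $\mathcal E$ agrees with a function analytic on all of $\mathcal H$. Its graph over a closed ball in $\mathcal H$ is therefore semianalytic, and hence subanalytic. So the inequality holds near any accumulation point $\bar\theta$ of the trajectory.

The rest is Łojasiewicz's length argument. The gap $\Delta(t)=\mathcal E(\theta(t))-\mathcal E(\bar\theta)$ decreases to zero. If it vanishes at a finite time, the trajectory is constant afterwards. Otherwise, while the trajectory is in the neighborhood,

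$$
-\frac d{dt}\Delta^{1-\vartheta}=(1-\vartheta)\Delta^{-\vartheta}|\nabla\mathcal E|\,|\dot\theta|\ge\frac{1-\vartheta}{C}\,|\dot\theta| .
$$

The length travelled from a time $t_0$ until the first exit is thus at most $C\Delta(t_0)^{1-\vartheta}/(1-\vartheta)$. Choose $t_0$ so that this quantity and $|\theta(t_0)-\bar\theta|$ are both small. Then no exit occurs, so the trajectory has finite length and converges to $\bar\theta$.

**Other coordinates.** Let $\theta=\Phi(\phi)$ for a real-analytic diffeomorphism $\Phi$ onto $\mathcal H$. The actor field in $\phi$ is $-p\nabla(\mathcal E\circ\Phi)$. This potential has compact sublevel sets and the same piecewise-analytic structure, so both arguments apply unchanged. ∎

### A.7 Proof of Proposition 5.4

Write $s_j=\log\sigma_j$. Let $m_j$ and $v_j$ be the coordinate means and variances of the normalized positive measure. Let atom $a_i$ have mass $\rho_i$ and current weight $w_i$. After rescaling time by $p$, the dynamics are

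$$
\begin{aligned}
\dot\mu_j&=e^{-2s_j}\Big[m_j-\mu_j+\sum_i\rho_iw_i(\mu_j-a_{ij})\Big],\\
\dot s_j&=-1+e^{-2s_j}\big[v_j+(\mu_j-m_j)^2\big]+\sum_i\rho_iw_i\big[1-e^{-2s_j}(\mu_j-a_{ij})^2\big].
\end{aligned}
$$

Put $2\kappa=\rho w(0)-1>0$. As $\min_js_j\to\infty$, all standardized distances tend to zero and $\dot s_j\to2\kappa$, uniformly over $|\mu-m|\le1$. Hence there are constants $S$ and $C$ such that

$$
\dot s_j\ge\kappa\ \text{ for all }j,\qquad|\dot\mu|\le Ce^{-2\min_js_j}
$$

on the region $\{|\mu-m|\le1,\ \min_js_j\ge S\}$. Enlarge $S$ so that $Ce^{-2S}/(2\kappa)<\frac12$.

Start in the open set where $|\mu-m|<\frac12$ and $\min_js_j>S$. While the trajectory remains in the region, $s_j(t)>S+\kappa t$, and $\mu$ moves a total distance less than $\frac12$. The trajectory therefore never leaves the region, and $\sigma_j(t)\ge\sigma_j(0)e^{\kappa t}$ for every $j$. ∎
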